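# A short convergence proof for the MAOR iterative method for horizontal linear complementarity problems with $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Z.-R. Wang gave parameter ranges in which the modulus-based accelerated over-relaxation (**MAOR**) method converges for the horizontal linear complementarity problem with $H_+$-matrices $A,B$. The hypotheses are that the scaled matrix $B\Omega$ has diagonal entries at least those of $A$, and off-diagonal entries between zero and those of $A$. We prove this theorem by one entrywise estimate, using only the Neumann series and Banach's fixed point theorem. Under the same hypotheses, the proof covers all $\alpha_A,\alpha_B>0$ and $\beta_A,\beta_B\ge0$ with $\beta_B\le\alpha_B\le1$ and $\rho_A\max\{\alpha_A,\beta_A\}<\min\{1,\alpha_A\}$, where $\rho_A$ is the spectral radius of the absolute Jacobi matrix of $A$. The estimate also yields Wang's second theorem, on the Jacobi and SOR variants, after two corrections to its statement.

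**Keywords:** Horizontal linear complementarity problem; Modulus-based accelerated over-relaxation method; $H_+$-matrix; Contraction.

**AMS subject classifications (2010):** 65F10, 90C33

## 1 Introduction

For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(A,B,q)$ asks for $z,w\in\mathbb R^n$ with

$$Az-Bw=q,\qquad z\ge0,\qquad w\ge0,\qquad z^Tw=0. \tag{1}$$

Inequalities are read entry by entry. The case $B=I$ is the linear complementarity problem (LCP), whose applications in mechanics and game theory are described in [1]. Problem (1) has been treated by interior point methods [2], by reduction to an LCP [3], and by projected splittings [4].

Bai [5] introduced modulus-based matrix splitting methods for the LCP in 2010. Mezzadri and Galligani [6] extended them to (1), and Zheng and Vong [7] relaxed the convergence conditions for $H_+$-matrices. Wang [8] then derived explicit ranges for the four parameters of the MAOR method. Wang's proof checks, case by case, that one splitting is an $H$-splitting, that the other is $H$-compatible, and that the matrix to be inverted is an $H_+$-matrix. Convergence itself, and the solvability of (1), are then imported from [6].

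This paper replaces both stages by a direct argument. Differences $e$ and $e'$ of two points before and after one step satisfy

$$G(e'+e)+H(e'-e)=0,$$

where the entries of $G$ and $H$ can be compared with those of $A$ by inspection. The identity $|a+b|+|a-b|=2\max\{|a|,|b|\}$ then shows that the step is a contraction. No theory of splittings and no estimate of an inverse matrix is needed, and the two parameter cases of [8] are handled together.

Several ingredients are known. Writing a difference of residuals through convex combinations of columns is a device from the theory of error bounds; see Chen and Xiang [9] and, for horizontal problems, Li and Wu [10, Lemma 3.2]. Diagonal scaling and maximum norms are used for modulus-based methods in [11, 12]. For the LCP, the range $0<\beta\le\alpha<1/\rho_A$ is due to Bai and Zhang [13], and the restriction $\beta\le\alpha$ was removed by Cvetković and Kostić [14]; see also [15]. We claim no novelty for the shape of our parameter range. The contribution is the proof through the pair $G,H$. We do not reprove the results of [6, 7] for general splittings.

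Section 2 describes the method and recalls the two theorems of [8]. Section 3 contains the proofs, Section 4 gives two exactly computable examples, and Section 5 concludes.

## 2 The MAOR iterative method

Absolute values of vectors and matrices are taken entrywise, $\rho(\cdot)$ is the spectral radius, and $\mathbf 1=(1,\dots,1)^T$. Write $A=D_A-L_A-U_A$, with $D_A$ diagonal, $L_A$ strictly lower triangular and $U_A$ strictly upper triangular, and likewise for $B$. Interchanging the two triangles would affect none of the proofs.

The matrix $A$ is an $H_+$-matrix if all $a_{ii}>0$ and $\langle A\rangle=D_A-|L_A+U_A|$ has a nonnegative inverse. For such a matrix put

$$J=D_A^{-1}|L_A+U_A|,\qquad \rho_A=\rho(J).$$

Then $\rho_A<1$, because $u=\langle A\rangle^{-1}\mathbf 1$ satisfies $u>0$ and $Ju<u$.

Fix $\gamma>0$ and a positive diagonal matrix $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$. The formulas

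$$z=\frac{|x|+x}{\gamma},\qquad w=\frac{\Omega(|x|-x)}{\gamma} \tag{2}$$

define a bijection from $\mathbb R^n$ onto the pairs with $z,w\ge0$ and $z^Tw=0$. Its inverse is $x=\frac\gamma2(z-\Omega^{-1}w)$. Throughout, $\alpha_A,\alpha_B>0$ and $\beta_A,\beta_B\ge0$, and

$$M_X=\frac{D_X-\beta_XL_X}{\alpha_X},\qquad N_X=M_X-X\qquad(X=A,B).$$

**Algorithm 2.1** (MAOR [6, 8]). *Choose $x^{(0)}\in\mathbb R^n$. For $k=0,1,\dots$, solve*

$$(M_A+M_B\Omega)x^{(k+1)}=(N_A+N_B\Omega)x^{(k)}+(B\Omega-A)|x^{(k)}|+\gamma q,$$

*and obtain $(z^{(k+1)},w^{(k+1)})$ from $x^{(k+1)}$ by (2).*

The choice $\beta_A=\alpha_A$, $\beta_B=\alpha_B$ is the **MSOR** method. The choice $\alpha_A=\alpha_B=1$, $\beta_A=\beta_B=0$ is the modulus-based Jacobi (**MJ**) method.

Put $C=B\Omega$ and $M=M_A+M_B\Omega$. The entries of $M$ are

$$m_{ii}=\frac{a_{ii}}{\alpha_A}+\frac{c_{ii}}{\alpha_B},\qquad m_{ij}=\frac{\beta_A}{\alpha_A}a_{ij}+\frac{\beta_B}{\alpha_B}c_{ij}\quad(i>j),\qquad m_{ij}=0\quad(i<j). \tag{3}$$

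In all our results $a_{ii},c_{ii}>0$, so $M$ is invertible. The algorithm is then $x^{(k+1)}=Tx^{(k)}$, where the map $T$ is defined by

$$M(Tx-x)=\gamma q-A(|x|+x)+C(|x|-x). \tag{4}$$

The right side equals $\gamma(q-Az+Bw)$. Hence (2) matches the fixed points of $T$ with the solutions of (1).

The main theorem of [8] reads as follows.

**Theorem 2.1** ([8, Theorem 3.1]). *Let $A,B$ be $H_+$-matrices and $\Omega\ge D_AD_B^{-1}$. For $i\ne j$, assume $|b_{ij}|\omega_j\le|a_{ij}|$, and that $b_{ij}$ has the sign of $a_{ij}$ whenever $b_{ij}\neq0$. If $\beta_B\le\alpha_B\le1$ and either*

$$\text{(i)}\ \ \beta_A\le\alpha_A<\frac2{1+\rho_A}\qquad\text{or}\qquad\text{(ii)}\ \ 2\rho_A\beta_A<\alpha_A<\beta_A<2-2\rho_A\beta_A,$$

*then MAOR converges from every initial vector.*

The second theorem of [8] has no sign condition. We state it with two corrections.

**Theorem 2.2** ([8, Theorem 3.2], corrected). *Let $A,B$ be $H_+$-matrices with $|b_{ij}|\omega_j\le|a_{ij}|$ for $i\ne j$. If $\Omega\ge D_AD_B^{-1}$, then MJ converges from every initial vector. So does MSOR if $\alpha_A<2/(1+\rho_A)$ and one of the following holds:*

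*(a) $\alpha_B=1$ and $\Omega\ge\alpha_A^{-1}D_AD_B^{-1}$;*

*(b) $\alpha_B=\alpha_A$ and $\Omega=D_AD_B^{-1}$;*

*(c) $\alpha_B\ne1$ and $\dfrac{\alpha_B}{\alpha_A}D_AD_B^{-1}\le\Omega\le\dfrac{\alpha_B|1-\alpha_A|}{\alpha_A|1-\alpha_B|}D_AD_B^{-1}$.*

In [8], case (b) is printed with the range $(0,1)\cup(\frac2{1+\rho_A},2)$. Example 4.2 shows that it is false on the second interval. In case (c), the second inequality is printed in reverse, and we follow formula (5) of [8], from which it is derived. The four subcases listed there for (c) all satisfy $\alpha_A<2/(1+\rho_A)$ and $\alpha_B\neq1$.

Neither theorem is used below. Both will be deduced.

## 3 Main Results

We begin with a statement that contains Theorem 2.1.

**Theorem 3.1.** *Let $A$ be an $H_+$-matrix, and let $C=B\Omega$ satisfy*

$$c_{ii}\ge a_{ii}\quad\text{for all }i,\qquad c_{ij}\text{ lies between }0\text{ and }a_{ij}\quad\text{for }i\ne j, \tag{5}$$

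*with endpoints allowed. Suppose that $\beta_B\le\alpha_B\le1$ and*

$$\rho_A\max\{\alpha_A,\beta_A\}<\min\{1,\alpha_A\}. \tag{6}$$

*Then $T$ is a contraction in a weighted maximum norm. Consequently (1) has exactly one solution, and MAOR converges to it from every initial vector.*

**Proof:** Put $\delta=\min\{1,1/\alpha_A\}$ and $\kappa=\max\{1,\beta_A/\alpha_A\}$. Condition (6) says exactly that $\kappa\rho_A<\delta$. Take $x,y\in\mathbb R^n$, and let $e=x-y$ and $e'=Tx-Ty$.

*First, we relate $e'$ to $e$.* We have $|x|-|y|=Se$ for a diagonal matrix $S$ with entries in $[-1,1]$. Define

$$G=\tfrac12A(I+S)+\tfrac12C(I-S),\qquad H=M-G.$$

Each $g_{ij}$ lies between $a_{ij}$ and $c_{ij}$. Subtracting (4) at $y$ from (4) at $x$ gives $M(e'-e)=-2Ge$, that is,

$$G(e'+e)+H(e'-e)=0. \tag{7}$$

*Second, we show that*

$$g_{ii},\,h_{ii}\ge\delta a_{ii},\qquad |g_{ij}|,\,|h_{ij}|\le\kappa|a_{ij}|\quad(i\ne j). \tag{8}$$

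On the diagonal, $a_{ii}\le g_{ii}\le c_{ii}\le c_{ii}/\alpha_B$, so (3) gives $h_{ii}\ge a_{ii}/\alpha_A$. Off the diagonal, suppose $a_{ij}\ge0$; otherwise negate $a_{ij},c_{ij},g_{ij},m_{ij},h_{ij}$. By (5) and (3),

$$0\le c_{ij}\le g_{ij}\le a_{ij},\qquad 0\le m_{ij}\le\frac{\beta_A}{\alpha_A}a_{ij}+c_{ij}.$$

Hence $-a_{ij}\le h_{ij}\le(\beta_A/\alpha_A)a_{ij}$, and (8) follows.

*Finally, we deduce the contraction.* Since $\kappa\rho_A<\delta$, the series $v=\sum_{k\ge0}(\kappa J/\delta)^k\mathbf 1$ converges. Its sum satisfies $v\ge\mathbf 1$ and $\kappa Jv=\delta(v-\mathbf 1)$, that is,

$$\kappa\sum_{j\ne i}|a_{ij}|v_j=\delta a_{ii}(v_i-1). \tag{9}$$

Let $\|u\|=\max_i|u_i|/v_i$ and $t=\max\{\|e\|,\|e'\|\}$. Row $i$ of (7) is

$$m_{ii}e'_i=(h_{ii}-g_{ii})e_i-\sum_{j\ne i}\big[g_{ij}(e'_j+e_j)+h_{ij}(e'_j-e_j)\big].$$

Here

$$|h_{ii}-g_{ii}|=m_{ii}-2\min\{g_{ii},h_{ii}\},\qquad |e'_j+e_j|+|e'_j-e_j|=2\max\{|e'_j|,|e_j|\}\le2tv_j .$$

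Therefore (8) and (9) give

$$m_{ii}|e'_i|\le t\Big[(m_{ii}-2\delta a_{ii})v_i+2\kappa\sum_{j\ne i}|a_{ij}|v_j\Big]=t\,(m_{ii}v_i-2\delta a_{ii}).$$

Thus

$$\|e'\|\le\lambda\max\{\|e\|,\|e'\|\},\qquad\text{where}\quad\lambda=1-\min_i\frac{2\delta a_{ii}}{m_{ii}v_i}<1 .$$

This excludes $\|e'\|>\|e\|$, so $\|e'\|\le\lambda\|e\|$. Neither $v$ nor $\lambda$ depends on $x,y$. By Banach's theorem, $T$ has a unique fixed point and $x^{(k)}$ converges to it. The continuous bijection (2) transfers both conclusions to (1). ■

**Remark 3.1.** Theorem 2.1 follows at once, since its matrix hypotheses give (5) and each of its cases gives (6). In case (i), $\rho_A<1$ yields $\rho_A\alpha_A<\alpha_A$ and $\rho_A\alpha_A\le2\rho_A/(1+\rho_A)<1$. In case (ii), $\rho_A\beta_A<\alpha_A/2$ and $\rho_A\beta_A<1-\beta_A/2$. Condition (6) is less restrictive: case (ii) requires $\rho_A<1/2$, whereas (6) allows some $\beta_A>\alpha_A$ for every $\rho_A<1$.

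We turn to MSOR and MJ. The first step of the proof above is an identity, and the last step uses only (8) and $\kappa\rho_A<\delta$. It therefore suffices to establish (8) again with suitable constants.

**Theorem 3.2.** *Let $A$ be an $H_+$-matrix, let $|c_{ij}|\le|a_{ij}|$ for $i\ne j$, and suppose $\beta_A/\alpha_A=\beta_B/\alpha_B\le1$. Assume that the ratios $\tau_i=c_{ii}/a_{ii}$ satisfy*

$$\delta_i:=\min\Big\{1,\ \tau_i,\ \frac1{\alpha_A}+\frac{\tau_i}{\alpha_B}-\max\{1,\tau_i\}\Big\}>\rho_A\qquad(1\le i\le n). \tag{10}$$

*Then the conclusions of Theorem 3.1 hold.*

**Proof:** Take $\kappa=1$ and $\delta=\min_i\delta_i$. Since $g_{ii}/a_{ii}$ lies between $1$ and $\tau_i$, formula (3) gives $g_{ii},h_{ii}\ge\delta a_{ii}$. For $i\ne j$ we have $m_{ij}=\theta(a_{ij}+c_{ij})$ with some $\theta\in[0,1]$, so

$$h_{ij}=\theta(a_{ij}+c_{ij}-g_{ij})-(1-\theta)g_{ij}.$$

Both $g_{ij}$ and $a_{ij}+c_{ij}-g_{ij}$ lie between $a_{ij}$ and $c_{ij}$. Hence $|g_{ij}|,|h_{ij}|\le|a_{ij}|$, which completes (8). ■

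**Remark 3.2.** To deduce Theorem 2.2, put $p=1/\alpha_A$ and $u_i=\tau_i/\alpha_B$. In each of its cases, including MJ,

$$u_i\ge p,\qquad |u_i-\tau_i|\le|p-1|,\qquad 2p-1>\rho_A .$$

The numbers $1$, $\tau_i$, $p+u_i-1$ and $p+u_i-\tau_i$ are then all at least $p-|p-1|=\min\{1,2p-1\}$, which exceeds $\rho_A$. This is (10).

## 4 Numerical Examples

Both examples can be computed exactly. Let $0<r<1$ and

$$A=B=\begin{pmatrix}1&r\\-r&1\end{pmatrix},\qquad \Omega=I,\qquad q=0 .$$

Then $A$ is an $H_+$-matrix, $\rho_A=r$, and (5) holds. With $\mu=1/\alpha_A+1/\alpha_B$, the MSOR map is linear:

$$T=I-2M^{-1}A,\qquad M=\begin{pmatrix}\mu&0\\-2r&\mu\end{pmatrix}.$$

Its eigenvalues are the zeros of

$$f(\xi)=\det\big((\xi-1)M+2A\big)=\big((\xi-1)\mu+2\big)^2+4r^2\xi .$$

If $1<\mu\le1+r$, then $f(-1)=4\big((\mu-1)^2-r^2\big)\le0$, so $T$ has a real eigenvalue $\xi\le-1$. Started at a corresponding eigenvector, the iteration does not converge.

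**Example 4.1.** Let $\alpha_B=1$. Theorem 3.1 gives convergence of MSOR for $0<\alpha_A<1/r$. If $\alpha_A\ge1/r$, then $1<\mu\le1+r$ and convergence fails. So the bound $\alpha_A<1/\rho_A$ contained in (6) cannot be raised in general. For $r=3/5$ the exact range is $0<\alpha_A<5/3$, while Theorem 2.1 gives $0<\alpha_A<5/4$.

**Example 4.2.** Let $\alpha_A=\alpha_B\in(\frac2{1+r},2)$. Then $1<\mu<1+r$, so convergence fails on this whole interval, which is included in the printed form of [8, Theorem 3.2(3)]. For instance, $r=1/2$ and $\alpha_A=\alpha_B=3/2$ give $9f(\xi)=16\xi^2+25\xi+4$, with the zero $-(25+\sqrt{369})/32\approx-1.38$.

## 5 Conclusion

Under the hypotheses of Theorem 3.1 or Theorem 3.2, the identity (7) and the entry bounds (8) make the MAOR step a contraction. This proves the main theorem of [8] in full, together with the corrected form of its second theorem and the unique solvability of the problem. The conditions are sufficient ones. The bound $\alpha_A<1/\rho_A$ is attained in Example 4.1, but we do not claim that the whole four-parameter region is maximal.
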